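\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{Problem}{\bf Problem}
\newtheorem{Definition}{\bf Definition}
\newtheorem{Lemma}{\bf Lemma}
\newtheorem{Proposition}{\bf Proposition}
\newtheorem{Theorem}{\bf Theorem}
\newtheorem{Corollary}{\bf Corollary}
\newtheorem{Remark}{\bf Remark}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\blacksquare$\par}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Near-Minimax Defense in Multiplayer Reach-Avoid Games with a Capture-Radius Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

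\begin{document}
\maketitle

\begin{abstract}
We study multiplayer reach-avoid games in a bounded convex domain of $\R^n$ with a convex target, where the defenders have positive capture radii and are no slower than the attackers. Allocating disjoint coalitions to attackers certifies at most one stopped attacker per defender, and published polynomial-time methods secure about $3/4$ of the best allocation in 2D and $3/5$ in 3D. We overcome both limits at the price of a margin $\eps$ in the capture radii. Fix the dimension, the domain, the range of speeds and a lower bound on the radii. First, a greedy rule selects $K=O(\eps^{-(n-1)/2})$ defenders that stop every attacker the other defenders could beat with margin $\eps$, however many attackers there are. The order of $K$ is optimal. Second, for fixed $\eps$, we give a strategy that admits no more attackers than could be forced through any defense whose radii are smaller by $2\eps$. The horizon is unbounded. The running time is polynomial in the team sizes, and linear once the defender team exceeds a size depending on $\eps$.
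\end{abstract}

\begin{IEEEkeywords}
Multirobot systems, reach-avoid games, task allocation, approximation algorithms.
\end{IEEEkeywords}

\section{Introduction}

A robot team that guards a region must commit its members before its opponents reveal their intentions. Multiplayer reach-avoid games model this situation: $M$ attackers try to enter a target set, and $N$ defenders try to keep as many of them out as possible. Hamilton-Jacobi methods \cite{margellos,fisac} can treat such games in principle, but their cost is exponential in the number of robots.

The usual remedy is decomposition. Liu et al.\ \cite{liu} determine when a coalition of defenders beats one attacker in a convex environment, and then allocate disjoint coalitions to the attackers. Their performance guarantee \cite[Theorem 2]{liu} states that, if no attacker is captured initially, the number $J$ of successful attackers satisfies
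\begin{equation}\label{old}
J\leq M-\Gamma,
\end{equation}
where $\Gamma$ is the number of winning coalition-attacker pairs in the initial allocation. It also states that this certificate does not deteriorate during play. Two losses separate \eqref{old} from optimal defense. The computed $\Gamma$ may fall short of the optimum $\Gamma^*$ of the allocation problem. Moreover, $\Gamma^*\leq N$, although the rules allow one defender to capture many attackers.

This paper removes both losses, provided the comparison is with a team whose capture radii are slightly smaller. The starting point is that a defender running toward a boundary point of the target also protects the nearby points, with an error that is quadratic in their distance. A few runners can therefore stand in for a large team against all attackers at once. A refinement leaves only a bounded number of defenders that need to react to the attackers, and their task reduces to a finite game.

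\subsection{Related Work}

Chen et al.\ \cite{chen} match single defenders to attackers. Yan et al.\ \cite{yan} allow coalitions, prove that the associated constrained matching problem is NP-hard, and approximate it within a constant factor. The best published ratios in 2D and 3D that we know of are due to Zhao and Ji \cite{zhao}. They treat the allocation as $(n+1)$-set packing, where local search \cite{cygan} attains any fraction below $3/(n+2)$ of the optimum. Hu et al.\ \cite{hu} let one defender take on two attackers by solving a three-player game numerically. Ivanov and Koshkin \cite{ivanov} show that sufficiently fast sampling costs nothing against a single attacker. In all these works the certified number of stopped attackers is at most $2N$. For the general game we are not aware of a polynomial-time guarantee measured against optimal play.

Several of our tools have precedents. The exponent $(n-1)/2$ is that of Dudley's approximation of convex bodies \cite{dudley}, and our counting argument adapts Minty's parametrization of monotone sets \cite{minty}. The team reduction is modeled on the ascending auction of \cite{demange}. Steering a system after a simulated copy is the control with a guide of \cite{krasovskii}. Abel et al.\ \cite{abel} obtain an approximation scheme for the critical speed ratio of a pursuit-escape game by discretization. Counting interchangeable agents is a standard reduction \cite{nilsson,bertrand}.

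\subsection{Contributions}

Under the assumptions of Section \ref{sec:2}, we prove the following.
\begin{enumerate}
\item A greedy strategy moves $K=O(\eps^{-(n-1)/2})$ defenders and stops every attacker that the others could beat with margin $\eps$. It comes within an additive $K$ of the best allocation with that margin, and it can exceed $\Gamma^*$ by an arbitrarily large factor. Its cost is linear in $N$ and polynomial in $1/\eps$ (Theorem \ref{thm:screen}). No strategy works with a smaller order of defenders (Proposition \ref{prop:lower}).
\item For fixed dimension, speed range and margin relative to the domain diameter, a polynomial-time strategy does at least as well as every defense with radii smaller by $2\eps$. It retains a monotone certificate (Theorem \ref{thm:main}).
\item On average over a common random offset of the radii, both strategies can be compared with a team having the same radii. In a fixed environment, the greedy strategy then loses $O(N^{1/3})$ attackers against $\Gamma^*$ in 2D and $O(N^{1/2})$ in 3D (Corollary \ref{cor:avg}).
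\end{enumerate}
The gains come from leaving the class of allocation strategies, so we claim no new ratio for the static allocation problem. The constants in Theorem \ref{thm:main} are very large, and that theorem should be read as a complexity result.

\subsection{Organization and Notation}

Section \ref{sec:2} defines the game and two benchmarks. Section \ref{sec:3} develops the greedy strategy, and Section \ref{sec:4} the near-minimax strategy. Propositions are proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, $|S|$ for cardinality and $\partial S$ for the boundary in $\R^n$. A minimum over the empty set is $+\infty$. Running times count arithmetic operations, including square roots and floors, at unit cost. Finite point sets that depend only on the environment and on $\eps$ are prepared offline.

\section{Problem Formulation}\label{sec:2}

We use the model of \cite{liu}. The domain $\D\subset\R^n$, $n\geq2$, and the nonempty target $\G\subset\D$ are compact and convex. The defenders are indexed by $\N=\{1,\ldots,N\}$ and the attackers by $\M=\{1,\ldots,M\}$. Their trajectories $p^d_i(t)$ and $p^a_j(t)$ are \textit{admissible} if they stay in $\D$ and are Lipschitz with constants $v^d_i$ and $v^a_j$. Defender $i$ has capture radius $r_i$. We choose units in which $\D$ has diameter at most $1$ and
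\begin{equation}\label{ass}
0<v\leq v^a_j\leq v^d_i\leq1,\quad r_i\geq r>0,\quad\forall i\in\N,~j\in\M.
\end{equation}

Attacker $j$ is \textit{captured} when $\|p^a_j-p^d_i\|<r_i$ for some $i$. It \textit{scores} if it reaches $\G$ without being captured up to and including its first arrival, and it is \textit{stopped} otherwise. Its motion after capture or arrival is irrelevant. Defenders remain in play after a capture, and there is no deadline. The payoff $J$ is the number of attackers that score. Attackers that are captured or in $\G$ at time $0$ can be deleted, so we assume there are none. In particular, $r_i\leq1$.

Our strategies use sampled data. At each multiple of some period, a team observes the past trajectories and fixes its own paths for the next period. Any two such strategies generate a unique play.

\begin{Definition}[Forcible Payoff]
For $s\in[0,r)$, the \textit{game with margin $s$} has capture radii $r_i-s$. Its \textit{forcible payoff} $V_s$ is the largest $k$ such that some attack strategy makes at least $k$ attackers score against all admissible defender trajectories.
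\end{Definition}

Thus no defense of the game with margin $s$ can guarantee a payoff below $V_s$. To describe the allocation benchmark, set
\begin{equation}\label{T}
T^s_i(q)=\frac{\|q-p^d_i(0)\|-r_i+s}{v^d_i},\qquad T^s_\C(q)=\min_{i\in\C}T^s_i(q)
\end{equation}
for $\C\subset\N$. A pair $(\C,j)$ is \textit{$s$-feasible} if
\begin{equation}\label{feas}
T^s_\C(q)<\|q-p^a_j(0)\|/v^a_j,\quad\forall q\in\G.
\end{equation}
For $s=0$ this is the winning condition of \cite{liu}: the safe-reachable set of the attacker misses $\G$. Let $\Gamma^*_s$ be the largest number of $s$-feasible pairs with disjoint coalitions and distinct attackers, so that $\Gamma^*_0=\Gamma^*$. As $s$ grows, $V_s$ is non-decreasing and $\Gamma^*_s$ is non-increasing. Since $\G$ is compact, $\Gamma^*_s=\Gamma^*$ for all sufficiently small $s$.

\begin{Proposition}[Benchmark Comparison]\label{prop:bench}
For $s\in[0,r)$,
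\begin{equation*}
|\{j\mid(\N,j)\text{ is not $s$-feasible}\}|\leq V_s\leq M-\Gamma^*_s.
\end{equation*}
\end{Proposition}

\begin{Proof}
This restates the known single-attacker criterion \cite{liu,zhao,ivanov}. Appendix \ref{app:bench} gives a short proof in our setting.
\end{Proof}

\begin{Problem}[Near-Minimax Defense]\label{pb}
Given a margin $s\in(0,r)$ and an initial joint state, compute in time polynomial in $N$ and $M$ a defense strategy for the original game that guarantees $J\leq V_s$.
\end{Problem}

\section{Defense by a Screen of Few Defenders}\label{sec:3}

In this section, we show that a few defenders on straight paths can replace the rest of the team. We define this replacement, construct it greedily, and then show that its size has the optimal order.

From now on, fix $\eps\in(0,r/4]$ and abbreviate $T_i=T^\eps_i$ and $T_\C=T^\eps_\C$. Let $\Q\subset\partial\G$ be a finite set that has a point within $v\eps/8$ of every point of $\partial\G$. We may take $|\Q|=O((v\eps)^{-(n-1)})$, because the nearest-point projection onto $\G$ is $1$-Lipschitz and maps a sphere of radius $2$ centered in $\G$ onto $\partial\G$.

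\subsection{Screen}

A defender $z$ with \textit{post} $q_z\in\Q$ moves straight to $q_z$ at full speed and stays there. It \textit{guards} a point $q$ \textit{from time} $\tau$ if
\begin{equation*}
\|p^d_z(t)-q\|\leq r_z-\eps/2,\quad\forall t\geq\max\{0,\tau\}.
\end{equation*}
This takes constant time to test, since only the two ends of the remaining segment need to be checked. By \eqref{T} and $v^d_z\leq1$,
\begin{equation}\label{own}
z\text{ guards }q_z\text{ from time }T_z(q_z)-\eps/2.
\end{equation}

\begin{Definition}[Screen]
A set $\Z$ of defenders with posts is a \textit{screen} for $\RR\subset\N$ if $\RR=\emptyset$, or if every $q\in\Q$ is guarded from time $T_\RR(q)$ by some member of $\Z$.
\end{Definition}

\begin{Lemma}[Blocking Condition]\label{lem:block}
Let $\Z$ be a screen for $\RR$. If $T_\RR(p^a_j(t))\leq t$ at some time $t$ no later than the first arrival of attacker $j$ in $\G$, then $j$ is stopped.
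\end{Lemma}

\begin{Proof}
Suppose $j$ first arrives at time $t'\geq t$, at the point $q'\in\partial\G$. Each $T_i$ is $1/v^d_i$-Lipschitz and $v^a_j\leq v^d_i$, so $T_\RR(q')\leq t'$. Choose $q\in\Q$ with $\|q-q'\|\leq v\eps/8$. Then $T_\RR(q)\leq t'+\eps/8$, and some $z\in\Z$ is within $r_z-\eps/2$ of $q$ at time $t'+\eps/8$. Hence
\begin{equation*}
\|p^d_z(t')-q'\|\leq r_z-\eps/2+\eps/8+v\eps/8<r_z,
\end{equation*}
and $j$ is captured by time $t'$.
\end{Proof}

\subsection{Greedy Screen Construction}

Algorithm \ref{alg:screen} passes through $\Q$ once. Whenever a point is not guarded early enough, it dispatches the unused defender that can cover it first.

\begin{algorithm}[t]
\caption{Greedy Screen}\label{alg:screen}
\KwData{Initial positions, speeds and radii of the defenders}
\KwResult{A screen $\Z$ for $\RR=\N\setminus\Z$}
$\Z\gets\emptyset$, $\RR\gets\N$\;
\ForEach{$q\in\Q$}{
\If{$\RR\neq\emptyset$ and no $z\in\Z$ guards $q$ from time $T_\RR(q)$}{
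Choose $z\in\RR$ with $T_z(q)=T_\RR(q)$\;
Move $z$ from $\RR$ to $\Z$ and set $q_z\gets q$\;
}}
\end{algorithm}

The output is a screen by \eqref{own}, because $T_\RR$ can only increase as $\RR$ shrinks. The obvious bound on its size is $|\Q|$. The true dependence on $\eps$ is the square root of this, even when the target is not smooth and the defenders differ in position, speed and radius.

\begin{Proposition}[Screen Size]\label{prop:size}
The output of Algorithm \ref{alg:screen} satisfies
\begin{equation}\label{K}
|\Z|\leq K:=2n\left(\frac{169\,n}{rv\eps}\right)^{(n-1)/2}.
\end{equation}
\end{Proposition}

\begin{Proof}
See Appendix \ref{app:size}.
\end{Proof}

\begin{Theorem}[Screen Defense Strategy]\label{thm:screen}
In the setting of Section \ref{sec:2}, let $\eps\in(0,r/4]$. Algorithm \ref{alg:screen} takes $O(N|\Q|)$ operations and uses no information about the attackers. If its at most $K$ selected defenders move to their posts, then every attacker $j$ for which $(\N\setminus\Z,j)$ is $\eps$-feasible is stopped. In particular, against all admissible attacker trajectories,
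\begin{equation}\label{screenbound}
J\leq M-\Gamma^*_\eps+K.
\end{equation}
\end{Theorem}

\begin{Proof}
Each point of $\Q$ requires $O(N)$ operations. Let $(\RR,j)$ be $\eps$-feasible, with $\RR=\N\setminus\Z$. If $j$ first reaches $\G$ at time $t$ and point $q$, then \eqref{feas} gives $T_\RR(q)<t$, and Lemma \ref{lem:block} applies. Now take $\Gamma^*_\eps$ pairs that are $\eps$-feasible and have disjoint coalitions and distinct attackers. At most $K$ of the coalitions meet $\Z$. The others lie in $\RR$, so their attackers are stopped.
\end{Proof}

\begin{Remark}[Covered Attackers]
Call attacker $j$ \textit{$k$-covered} if, for each $q\in\G$, more than $k$ defenders satisfy $T_i(q)<\|q-p^a_j(0)\|/v^a_j$. Theorem \ref{thm:screen} stops all $K$-covered attackers, regardless of their number. If each attacker is either $K$-covered or infeasible even for the whole team at margin $0$, the screen is exactly optimal by Proposition \ref{prop:bench}.
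\end{Remark}

\subsection{Necessary Number of Defenders}

The screen does not observe the attackers. Nevertheless, feedback cannot improve the dependence of $K$ on $r$ and $\eps$.

\begin{Proposition}[Lower Bound]\label{prop:lower}
There is $c_n>0$ with the following property. For all $r\leq1/8$ and $\eps\leq r/4$, there is a game with unit speeds, radii $r$, $M\geq c_n(r\eps)^{-(n-1)/2}$ attackers and any number of defenders at one point, such that:
\begin{enumerate}
\item every pair $(\{i\},j)$ is $\eps$-feasible;
\item against a fixed straight-line attack, each defender captures at most one attacker by the time that attacker arrives.
\end{enumerate}
\end{Proposition}

\begin{Proof}
See Appendix \ref{app:lower}.
\end{Proof}

With $N=M-1$ defenders, all attackers in this game are $(M-2)$-covered, yet one of them scores against every defense. The same geometry shows how weak \eqref{old} can be. Take $N=\lfloor K\rfloor+1$ defenders and arbitrarily many attackers on the same starting sphere. Then the screen achieves $J=0$, while no allocation certifies a bound below $M-N$.

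\section{Near-Minimax Defense Against Multiple Attackers}\label{sec:4}

In this section, we solve Problem \ref{pb}. The greedy screen replaces the unselected defenders, but it forfeits whatever its own members could have achieved. We first repair this defect. We then discretize the game of the remaining defenders, with an error that does not grow over time.

\subsection{Team Reduction}

We seek a screen for a set that contains the screen itself. Algorithm \ref{alg:reduce} lets each $q\in\Q$ request any defender that is nearly the first to cover it. If the requests cannot be met by distinct defenders, Hall's theorem provides a set of points that request too few defenders, and a maximum matching computation finds it. Those defenders are set aside in $\F$, where they will be free to react to the attackers.

\begin{algorithm}[t]
\caption{Team Reduction}\label{alg:reduce}
\KwData{Initial positions, speeds and radii of the defenders}
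\KwResult{A partition $\N=\F\cup\RR$ and a screen $\Z\subset\RR$ for $\RR$}
$\F\gets\emptyset$, $\Z\gets\emptyset$, $\RR\gets\N$\;
\While{$\RR\neq\emptyset$}{
$S(q)\gets\{i\in\RR\mid T_i(q)\leq T_\RR(q)+\eps/2\}$ for all $q\in\Q$\;
\eIf{there are distinct $z_q\in S(q)$, $q\in\Q$}{
Put each $z_q$ in $\Z$ with post $q$, and stop\;
}{
Find $\Q'\subset\Q$ with $|\bigcup_{q\in\Q'}S(q)|<|\Q'|$\;
Move $\bigcup_{q\in\Q'}S(q)$ from $\RR$ to $\F$\;
}}
\end{algorithm}

\begin{Lemma}[Team Reduction]\label{lem:reduce}
Algorithm \ref{alg:reduce} returns a screen $\Z\subset\RR$ for $\RR$, and
\begin{equation}\label{N0}
|\F|+|\Z|\leq N_0:=|\Q|\Big(\frac{4}{v\eps}+2\Big)=O((v\eps)^{-n}).
\end{equation}
For fixed $n$, $v$ and $\eps$, it takes $O(N)$ operations.
\end{Lemma}

\begin{Proof}
The screen property follows from \eqref{own}, and $|\Z|\leq|\Q|$. In an iteration that enlarges $\F$, the value $T_\RR(q)$ rises by more than $\eps/2$ for every $q\in\Q'$. This value never falls, and it lies in $[-1/v,1/v]$ while $\RR\neq\emptyset$. Each $q$ therefore belongs to at most $4/(v\eps)+1$ of the sets $\Q'$. Since $|\F|$ is at most the sum of their sizes, \eqref{N0} follows. Every iteration but the last enlarges $\F$, and each costs $O(N|\Q|^2)$ operations.
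\end{Proof}

\subsection{Token Game}

Set $h=v\eps/18$ and $\delta=vh^2/4\leq h$. Let $\X\subset\D$ be a set of $O(\delta^{-n})$ \textit{sites} such that every $p\in\D$ is within $\delta$ of a nearest site $[p]$. A robot with maximum speed $u$ has \textit{step length} $\delta\lceil uh/\delta\rceil+2\delta$, which lies in $[uh+2\delta,uh+3\delta]$. A \textit{walk} of a robot starting at $p(0)$ is a sequence of sites $x_0=[p(0)],x_1,\ldots$ in which consecutive distances are at most the step length.

A walk may be faster than its robot, and over an unbounded horizon a robot that chases it could fall far behind. Convexity of the domain avoids this: the robot follows a slightly shrunken copy of the walk.

\begin{Lemma}[Uniform Tracking]\label{lem:track}
If $p$ is an admissible trajectory, then $[p(kh)]$, $k\geq0$, is a walk. Conversely, given a walk $(x_k)$, put
\begin{equation}\label{shrink}
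p(kh)=(1-h)x_k+hp(0),\quad k\geq1,
\end{equation}
and interpolate linearly. Then $p$ is admissible and $\|p(kh)-x_k\|\leq h$ for all $k\geq0$.
\end{Lemma}

\begin{Proof}
The first claim is the triangle inequality. The path \eqref{shrink} stays in $\D$ by convexity. Each of its steps, including the first, has length at most
\begin{equation*}
(1-h)(uh+4\delta)\leq(1-h)(1+h)uh\leq uh.
\end{equation*}
The tracking error is at most $\delta$ for $k=0$, and it equals $h\|p(0)-x_k\|\leq h$ for $k\geq1$.
\end{Proof}

Let $\F$ and $\RR$ come from Algorithm \ref{alg:reduce}. For $i\in\F$, choose a multiple $\rho_i$ of $\eps/2$ in $[r_i-3\eps/2,\,r_i-\eps]$. The defenders in $\RR$ are represented by the growing sets
\begin{equation*}
\X_k=\{x\in\X\mid T^{3\eps/2}_\RR(x)\leq kh\}.
\end{equation*}
Put $k^*=\lceil1/(vh)\rceil$. If $\RR\neq\emptyset$, then $\X_k=\X$ for all $k\geq k^*$. Otherwise all $\X_k$ are empty.

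\begin{Definition}[Token Game]
Each attacker and each defender in $\F$ has a token that performs a walk. Stage $k=0,1,\ldots$ proceeds as follows.
\begin{enumerate}
\item An attacker token is \textit{caught} if it lies in $\X_k$, or at distance less than $\rho_i$ from the token of some $i\in\F$. An uncaught attacker token \textit{scores} if its distance from $\G$ is at most $2h$. Caught and scoring tokens are removed.
\item The defender tokens take a step.
\item Having seen this step, the remaining attacker tokens take a step.
\end{enumerate}
\end{Definition}

The \textit{type} of an attacker token is the pair of its site and its step length. The \textit{position} $\sigma_k$, recorded after the removals of stage $k$, consists of $\min\{k,k^*\}$, the sites of the defender tokens, and the number of attacker tokens of each type. Define $U_0=0$ and
\begin{equation}\label{dp}
U_{l+1}(\sigma)=\min_{\text{defender steps}}~\max_{\text{attacker steps}}\big(g+U_l(\sigma')\big),
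\end{equation}
where $\sigma'$ is the next position and $g$ is the number of tokens that score on the way to it. The $U_l$ are non-decreasing in $l$, take values in $\{0,\ldots,M\}$, and are defined on finitely many positions. Hence they reach a fixed point $U=U_{l^*}$ of \eqref{dp}. Let
\begin{equation}\label{B}
B_k=U(\sigma_k)+|\{\text{tokens that score in stages }0,\ldots,k\}|.
\end{equation}
The number $W=B_0$ depends only on the initial data.

\begin{Proposition}[Solution Cost]\label{prop:cost}
Fix $n$, $v$ and $\eps$. At any position, $U$ and a minimizing defender step in its fixed-point equation can be computed in $O(M^c)$ operations, where $c$ depends only on $n$, $v$ and $\eps$. If $\RR\neq\emptyset$, then $O(M)$ operations suffice.
\end{Proposition}

\begin{Proof}
See Appendix \ref{app:cost}.
\end{Proof}

\subsection{Monotonic Near-Minimax Strategy}

The defense strategy is as follows. The defenders in $\Z$ move to their posts, and those in $\RR\setminus\Z$ stand still. At time $kh$, the defenders in $\F$ place each remaining attacker token at $[p^a_j(kh)]$ and carry out the removals of stage $k$. They then choose a minimizing step for $U$ and follow their tokens by \eqref{shrink}. They halt when no attacker token remains.

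\begin{Theorem}[Near-Minimax Defense Strategy]\label{thm:main}
In the setting of Section \ref{sec:2}, let $\eps\in(0,r/4]$. The strategy above moves at most $N_0$ defenders and has the following properties.
\begin{enumerate}
\item (Performance) Against all admissible attacker trajectories,
\begin{equation}\label{main}
J\leq W\leq V_{2\eps}\leq M-\Gamma^*_{2\eps}.
\end{equation}
\item (Monotonicity) Along the play, $W=B_0\geq B_1\geq\cdots\geq J$.
\item (Efficiency) For fixed $n$, $v$ and $\eps$, the number $W$ and each control update take $O(N+M^c)$ operations. If $N>N_0$, the entire play takes $O(N+M)$ operations.
\end{enumerate}
\end{Theorem}

\begin{Proof}
\textit{Step 1: the defenders secure $W$.} By Lemma \ref{lem:track}, the strategy is admissible and generates a legal play of the token game. The fixed-point equation gives $B_{k+1}\leq B_k$. Since $U\geq0$, the total number of scoring tokens is at most every $B_k$. It remains to show that the token of a scoring attacker also scores.

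Let attacker $j$ score, with first arrival in $[kh,(k+1)h)$. The site $[p^a_j(kh)]$ is within $h+\delta\leq2h$ of $\G$, so the token is removed at some stage $l\leq k$. If it is caught by the token of $i\in\F$, then
\begin{equation*}
\|p^a_j(lh)-p^d_i(lh)\|<\rho_i+\delta+h<r_i,
\end{equation*}
and $j$ is captured. If it lies in $\X_l$, then $\delta\leq\eps/2$ implies $T_\RR(p^a_j(lh))\leq lh$, and $j$ is stopped by Lemma \ref{lem:block}. Both cases are impossible, so the token scores. This proves $J\leq W$ and property 2.

\textit{Step 2: the attackers force $W$ at margin $2\eps$.} Let all $N$ defenders follow arbitrary admissible trajectories. The attackers simulate the token game with the token of $i\in\F$ at $[p^d_i(\max\{k-1,0\}h)]$ at the start of stage $k$. These sites form a walk, and its next step is known at time $kh$. In stages $0,\ldots,l^*-1$ the attackers choose maximizing replies in \eqref{dp}, with continuation values $U_{l^*-1},\ldots,U_0$. Thus at least $W$ tokens score. Each attacker follows its token by \eqref{shrink}. If the token scores at stage $k$, the attacker is within $3h$ of $\G$ at time $kh$. It then runs straight to a nearest point of $\G$, which takes time at most $3h/v$.

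Consider such an attacker $j$ and a time $t$ up to its arrival. There is a stage $l\leq k$ with $0\leq t-lh\leq3h/v$. At that stage its token is at a site $x$ and is not caught. We claim that
\begin{equation*}
\|x-p^d_i(lh)\|\geq r_i-3\eps/2-2h,\quad\forall i\in\N.
\end{equation*}
For $i\in\F$, this holds because $\rho_i\geq r_i-3\eps/2$ and the token of $i$ is within $h+\delta\leq2h$ of $p^d_i(lh)$. For $i\in\RR$, it holds because $x\notin\X_l$ gives $\|x-p^d_i(0)\|>v^d_ilh+r_i-3\eps/2$. The attacker is within $h$ of $x$ at time $lh$, and all speeds are at most $1$. Therefore
\begin{equation*}
\|p^a_j(t)-p^d_i(t)\|\geq r_i-\frac{3\eps}{2}-3h-\frac{6h}{v}\geq r_i-2\eps.
\end{equation*}
So $j$ scores in the game with margin $2\eps$, and $W\leq V_{2\eps}$. The last inequality of \eqref{main} is Proposition \ref{prop:bench}.

\textit{Step 3: cost.} Only $\F\cup\Z$ moves. Rounding and counting the attackers takes $O(M)$ operations per stage, so Lemma \ref{lem:reduce} and Proposition \ref{prop:cost} give the first bound. If $N>N_0$, then $\RR\neq\emptyset$. In that case all attacker tokens are gone after stage $k^*$, and each stage costs $O(M)$.
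\end{Proof}

\begin{Remark}[Comparison with Allocation]
Theorem \ref{thm:main} gives $V_0\leq W\leq V_{2\eps}$, so the strategy is exactly optimal whenever $V_{2\eps}=V_0$. For each initial state and all sufficiently small $\eps$, it gives $J\leq M-\Gamma^*$, the strongest possible form of \eqref{old}. For a prescribed $\eps$, an allocation whose pairs have very small margins may certify more. Both bounds are known at time $0$, so the defenders can use whichever is better.
\end{Remark}

\begin{Remark}[Slower Defenders and Nonconvex Targets]
Steps 1 and 2 use the convexity of $\G$ and the condition $v^a_j\leq v^d_i$ only through the screen and the final appeal to Proposition \ref{prop:bench}. Taking $\F=\N$ therefore yields $J\leq W\leq V_{2\eps}$ for any compact target and any speeds in $[v,1]$. If defender tokens are also counted by site, step length and $\rho_i$, the first part of Appendix \ref{app:cost} shows that the cost remains polynomial in $N+M$ for fixed $n$, $v$ and $\eps$.
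\end{Remark}

\subsection{Removing the Margin on Average}

The benchmarks are monotone and bounded, so a small margin can be expensive only for a small set of radii.

\begin{Corollary}[Comparison at Equal Radii]\label{cor:avg}
Fix any initial data as in Section \ref{sec:2}. Let the actual radii be $r_i-s$, where $s$ is uniform on $[0,r/2]$ and known to the defenders.
\begin{enumerate}
\item For $\eps\leq r/8$, the guarantee $W$ of Theorem \ref{thm:main} satisfies $\mathbb{E}[W-V_s]\leq4\eps M/r$.
\item Fix $n$, $r$ and $v$, and take $\eps=\frac r8N^{-2/(n+1)}$. Then Algorithm \ref{alg:screen} takes $O(N^3)$ operations and guarantees $J\leq M-\Gamma^*_s+E_s$, where $E_s\geq0$ and $\mathbb{E}[E_s]=O(N^{(n-1)/(n+1)})$.
\end{enumerate}
\end{Corollary}

\begin{Proof}
Both theorems apply with $r/2$ in place of $r$. Theorem \ref{thm:main} gives $W\leq V_{s+2\eps}$, and
\begin{equation*}
\int_0^{r/2}(V_{s+2\eps}-V_s)\,ds\leq\int_{r/2}^{r/2+2\eps}V_s\,ds\leq2\eps M.
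\end{equation*}
Theorem \ref{thm:screen} allows $E_s=K+\Gamma^*_s-\Gamma^*_{s+\eps}$. Since $\Gamma^*_s\leq N$, the same calculation gives $\mathbb{E}[E_s]\leq K+2\eps N/r$. Both terms are $O(N^{(n-1)/(n+1)})$, and $|\Q|=O(N^2)$.
\end{Proof}

\section{Conclusion}

A margin in the capture radii lets defenders be shared among attackers. In a fixed convex environment, a screen of optimal order $\eps^{-(n-1)/2}$ stands in for all other defenders. For a fixed margin and speed range, a polynomial-time strategy matches every defense with slightly smaller radii. Three questions remain open here: whether the number $O(\eps^{-n})$ of moving defenders in Theorem \ref{thm:main} can be lowered to that of the screen, whether linear time is possible for small defender teams, and how far the dependence of the running time on $\eps$ can be reduced.

\appendix

\subsection{Proof of Proposition \ref{prop:bench}}\label{app:bench}

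\begin{Proof}
If $(\N,j)$ is not $s$-feasible, there is $q\in\G$ with $T^s_i(q)\geq\tau:=\|q-p^a_j(0)\|/v^a_j$ for all $i$. Let $j$ run straight to $q$. For $t\leq\tau$,
\begin{align*}
\|p^a_j(t)-p^d_i(t)\|&\geq\|q-p^d_i(0)\|-v^a_j(\tau-t)-v^d_it\\
&\geq\|q-p^d_i(0)\|-v^d_i\tau\geq r_i-s.
\end{align*}
All such attackers therefore score, which is the lower bound.

For the upper bound, let $(\C,j)$ be $s$-feasible. By compactness it is $s'$-feasible for some $s'\in(s,r)$. Fix $i\in\C$ and write $p=p^d_i(0)$, $a=p^a_j(0)$, $\gamma=v^d_i/v^a_j\geq1$ and $\rho=r_i-s'$. The sets
\begin{equation*}
S_i=\{q\in\G\mid\|q-p\|-\rho\leq\gamma\|q-a\|\},\quad i\in\C,
\end{equation*}
cover $\G$. Let $\Pi$ be the projection onto the closed ball of radius $\rho$ about $0$. Define $\phi_i(a)=p$ and $\phi_i(q)=q-\Pi(q-p)$ for $q\in S_i$. The map $\mathrm{id}-\Pi$ is $1$-Lipschitz, and
\begin{equation*}
\|\phi_i(q)-p\|=\max\{0,\|q-p\|-\rho\}\leq\gamma\|q-a\|.
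\end{equation*}
Thus $\phi_i$ is $\gamma$-Lipschitz, and its values lie in $\D$. By Kirszbraun's theorem \cite{kirszbraun}, a Lipschitz map from a subset of $\R^n$ to $\R^n$ extends to $\R^n$ with the same constant. Extend $\phi_i$ and compose it with the projection onto $\D$.

The trajectory $p^d_i(t)=\phi_i(p^a_j(t))$ is admissible, and it can be constructed period by period against any given attack strategy. If $j$ arrives in $S_i$, defender $i$ is within $\rho<r_i-s$ of it. Applying this to $\Gamma^*_s$ disjoint coalitions yields $V_s\leq M-\Gamma^*_s$.
\end{Proof}

\subsection{Proof of Proposition \ref{prop:size}}\label{app:size}

\begin{Proof}
For $z\in\Z$, put $d_z=\|q_z-p^d_z(0)\|$, $t_z=T_z(q_z)$ and
\begin{equation*}
b_z=\begin{cases}(q_z-p^d_z(0))/(v^d_zd_z),&d_z\geq r/4\\0,&d_z<r/4.\end{cases}
\end{equation*}
Then $\|b_z\|\leq1/v$. Let $A=12/(rv)$.

\textit{Step 1: a pairwise inequality.} We show that distinct $y,z\in\Z$ satisfy
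\begin{equation}\label{pair}
\eps/2<(b_z-b_y)^T\Delta+A\|\Delta\|^2,\qquad\Delta=q_y-q_z.
\end{equation}
The right side is symmetric in $y$ and $z$, so assume that $z$ was selected first. If $\|\Delta\|>r/4$, the right side exceeds $-2\|\Delta\|/v+3\|\Delta\|/v>r/4$, and \eqref{pair} holds. Suppose now that $\|\Delta\|\leq r/4$. We use the inequality
\begin{equation}\label{taylor}
\|x+w\|\leq\|x\|+\frac{x^Tw}{\|x\|}+\frac{\|w\|^2}{2\|x\|},\quad x\neq0,
\end{equation}
which follows from $2\|x\|\|x+w\|\leq\|x\|^2+\|x+w\|^2$.

Since $y$ was selected, $z$ does not guard $q_y$ from time $t_y$. Hence there is $t\geq\max\{0,t_y\}$ with $\|q_y-p^d_z(t)\|>r_z-\eps/2$. It follows that $d:=\|q_z-p^d_z(t)\|>r/2$. So $z$ is still moving at time $t$, we have $d_z>r/4$, and
\begin{equation*}
d=d_z-v^d_zt=r_z-\eps+v^d_z(t_z-t).
\end{equation*}
Apply \eqref{taylor} with $x=q_z-p^d_z(t)$ and $w=\Delta$, and divide by $v^d_z\in[v,1]$. This gives
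\begin{equation}\label{half1}
\eps/2<t_z-t+b_z^T\Delta+\|\Delta\|^2/(rv).
\end{equation}
Defender $y$ was available when $z$ was selected, so $t_z\leq T_y(q_z)$. If $d_y\geq r/4$, apply \eqref{taylor} with $x=q_y-p^d_y(0)$ and $w=-\Delta$. Together with $t_y\leq t$, this gives
\begin{equation}\label{half2}
t_z-t\leq-b_y^T\Delta+2\|\Delta\|^2/(rv).
\end{equation}
If $d_y<r/4$, then $\|q_z-p^d_y(0)\|<r/2$, so $t_z\leq T_y(q_z)<0\leq t$. Since $b_y=0$, \eqref{half2} holds again. Combining \eqref{half1} and \eqref{half2} proves \eqref{pair}.

\textit{Step 2: reduction to dimension $n-1$.} For each $z\in\Z$, choose a unit outer normal $\nu_z$ of a hyperplane supporting $\G$ at $q_z$. One of the $2n$ signed coordinate vectors $e$ satisfies $\nu_z^Te\geq1/\sqrt n$. Partition $\Z$ into $2n$ classes accordingly, fix one class, and let $P$ be the orthogonal projection onto $e^\perp$.

For $y,z$ in this class, $\nu_z^T\Delta\leq0\leq\nu_y^T\Delta$. Since $\|P\nu\|\leq\sqrt{n-1}\,\nu^Te$ for both normals, we obtain $|e^T\Delta|\leq\sqrt{n-1}\,\|P\Delta\|$, and thus
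\begin{equation}\label{graph}
\|\Delta\|^2\leq n\|P\Delta\|^2.
\end{equation}
Define
\begin{equation*}
\lambda_z=\frac{1/v+b_z^Te}{\nu_z^Te}\in\Big[0,\frac{2\sqrt n}{v}\Big],\qquad\beta_z=\lambda_z\nu_z-b_z.
\end{equation*}
Then $\|\beta_z\|\leq3\sqrt n/v$, and $\beta_z^Te=1/v$ throughout the class. Hence $\beta_y-\beta_z\in e^\perp$, and the signs of $\nu_z^T\Delta$ and $\nu_y^T\Delta$ give
\begin{equation}\label{mono}
(\beta_y-\beta_z)^TP\Delta=(\beta_y-\beta_z)^T\Delta\geq(b_z-b_y)^T\Delta.
\end{equation}

\textit{Step 3: packing.} Put $\alpha=\sqrt{nA}$ and $\xi_z=P(\alpha q_z+\beta_z/(2\alpha))$. By \eqref{pair}, \eqref{graph} and \eqref{mono},
\begin{equation*}
\|\xi_y-\xi_z\|^2\geq nA\|P\Delta\|^2+(\beta_y-\beta_z)^TP\Delta>\eps/2.
\end{equation*}
Since $\G$ has diameter at most $1$ and $r\leq1$, the points $\xi_z$ lie in a ball of $e^\perp$ of radius
\begin{equation*}
\alpha+\frac{3\sqrt n}{2\alpha v}\leq4\sqrt{\frac{n}{rv}}.
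\end{equation*}
Comparing volumes in dimension $n-1$, the class has at most
\begin{equation*}
\left(1+8\sqrt{\frac{2n}{rv\eps}}\right)^{n-1}\leq\left(13\sqrt{\frac{n}{rv\eps}}\right)^{n-1}
\end{equation*}
members. Summing over the $2n$ classes proves \eqref{K}.
\end{Proof}

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

\begin{Proof}
Let $\D$ and $\G$ be the balls of radii $1/2$ and $1/4$ about the origin, where all defenders start. Let $u_1,\ldots,u_M$ be a maximal family of unit vectors with pairwise distances at least $28\sqrt{r\eps}$. The balls of this radius about them cover the unit sphere, so $M\geq c_n(r\eps)^{-(n-1)/2}$. Put $\ell=1/4-r+2\eps$ and start attacker $j$ at $(1/4+\ell)u_j\in\D$. For $q\in\G$,
\begin{equation*}
T_i(q)\leq1/4-r+\eps<\ell\leq\|q-p^a_j(0)\|,
\end{equation*}
which is property 1.

Let the attackers run radially inward, so that all arrive at time $\ell$. Suppose a defender at $p$ captures attacker $j$ at $a$ at time $t\leq\ell$. Since $\|p\|\leq t$,
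\begin{equation*}
r>\|a\|-\|p\|\geq r-2\eps+2(\ell-t).
\end{equation*}
Hence $t>\ell-\eps$. Also $\|a\|\geq1/4$ and $\|p\|>1/8$. With $\hat p=p/\|p\|$, the identity
\begin{equation*}
\|a-p\|^2=(\|a\|-\|p\|)^2+\|a\|\|p\|\|u_j-\hat p\|^2
\end{equation*}
yields $\|u_j-\hat p\|^2<32(r^2-(r-2\eps)^2)\leq128r\eps$.

If the same defender makes two captures, its two positions are within $\eps$ of each other and have norms above $1/8$. By the same identity, their directions differ by at most $8\eps\leq4\sqrt{r\eps}$. The directions of the two attackers then differ by less than $(12+4+12)\sqrt{r\eps}$, contrary to their choice.
\end{Proof}

\subsection{Proof of Proposition \ref{prop:cost}}\label{app:cost}

\begin{Proof}
The number $\theta$ of types, as well as $|\X|$, $|\F|$ and $k^*$, is bounded in terms of $n$, $v$ and $\eps$. There are therefore $O((M+1)^\theta)$ positions and a bounded number of defender steps at each. Whether one vector of attacker counts can step to another is a bipartite matching problem with at most $M$ tokens on each side. Each iteration of \eqref{dp} before the fixed point raises some value by at least $1$, so $l^*$ is at most $M$ times the number of positions. This proves the polynomial bound, with $c=O(\theta)$.

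If $\RR\neq\emptyset$, no attacker token survives $k^*$ steps, so $U=U_{k^*}$. Fix the clock and the defender sites, and regard the counts $m\in\mathbb{N}^\theta$ and a threshold $w\in\mathbb{N}$ as variables. We claim that $U_l(\sigma)\geq w$ is expressed by a first-order formula over $(\mathbb{N},+,\leq)$. For $l=0$ the formula is $w=0$. For $l+1$ it is a conjunction over the defender steps. Each conjunct asserts that there exist $w'\in\mathbb{N}$ and numbers of tokens sent from each type to each site within its step length such that:
\begin{itemize}
\item the numbers sent from each type add up to its count in $m$;
\item $w\leq g+w'$;
\item $U_l(\sigma')\geq w'$.
\end{itemize}
For a given defender step, $g$ and the counts in $\sigma'$ are sums of these numbers. This proves the claim by induction.

For $l\leq k^*+1$, the length of the formula is bounded independently of $N$ and $M$. By effective quantifier elimination for Presburger arithmetic \cite{cooper}, every such formula can be converted into an equivalent Boolean combination of linear inequalities and congruences with constant moduli. Here the conversion takes bounded time, and so does each evaluation of the result. The same holds for each conjunct. Trying $w=0,\ldots,M$ gives the inner maximum in the fixed-point equation for every defender step. This determines $U(\sigma)$ and a minimizer in $O(M)$ operations.
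\end{Proof}

\end{document}
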